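# A Multi-Generation Schema Theorem for Genetic Programming with One-point Crossover, Point Mutation and Weak Selection

Claude

*Autonomous unpublished manuscript*

**Keywords:** genetic programming, schema theorem, one-point crossover, finite populations

## Abstract

The schema theorem of Poli and Langdon for Genetic Programming (GP), like the exact theorems which followed it, looks one generation ahead. We prove a theorem covering many generations, for a finite population of trees of different shapes under roulette-wheel selection, point mutation and one-point crossover with probability $0<p_c<1$. Programs have at most $N$ nodes. The positive fitness function and the initial population are arbitrary.

We approximate the frequency of every schema by a product with one factor per node. For a fixed primitive set and fixed $p_c$, the mean square of the largest error over any $W\ge2$ consecutive generations is $O\big(N^2\log W\,(\delta+1/W+W/M)\big)$. Here $M$ is the population size and $\delta$ measures the relative spread of fitness in the population. The error is therefore small under weak selection with populations of polynomial size. While the one-node building blocks of a schema remain frequent enough to withstand drift, the product obeys a growth law with no crossover disruption term.

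For a class of non-deceptive problems, with weak selection and a low mutation rate, we deduce that GP assembles a schema from well-supplied building blocks in polynomial time. An example shows that the approximation requires some restriction on the strength of selection.

## 1 Introduction

Schema theorems describe how the number of individuals matching a template changes under the genetic operators. Poli and Langdon [16] carried Holland's theorem [8] over to GP with one-point crossover and point mutation. Their bound charges a schema for two kinds of disruption, one affecting its shape and the other its labels. Poli [14] later replaced the bound with an equality, so the expected effect of a single generation is known.

Much less is known about many generations. If the bound is iterated, the charge for disruption compounds, even though crossover also rebuilds schemata. The exact equations account for rebuilding, but they are nonlinear and couple all program shapes. In a finite population they do not give a closed recursion for expected frequencies.

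In this paper we show that, under weak selection, disruption and rebuilding nearly cancel in most generations. This holds for all schemata at once, and a population of size polynomial in the largest program size suffices. We use the same operators as [16] and do not assume that the population has converged to one shape. To our knowledge, no such estimate with polynomial bounds was available for trees of different shapes, even with constant fitness.

Section 2 reviews earlier results. Section 3 defines the building blocks of a schema, and Section 4 gives the properties of the operators that we need. The theorem is derived in Section 5. Section 6 discusses its limits and applies it to the building block hypothesis, and Section 7 draws some conclusions.

## 2 Previous Work on the Propagation of Schemata

### 2.1 Poli and Langdon's theorem

Let $m(H,t)$ be the number of programs matching $H$ at generation $t$, and let $p_t(H)$ be the probability of selecting one of them. Theorem 6 of [16] states that

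$$
\frac{E[m(H,t+1)]}{M}\ge p_t(H)(1-p_m)^{\mathcal O(H)}\Big\{1-p_c\Big[p_{\rm diff}(t)\big(1-p_t(G)\big)+\frac{\mathcal L(H)}{N(H)-1}\big(p_t(G)-p_t(H)\big)\Big]\Big\}. \tag{1}
$$

Here $G$ is the set of programs with the shape of $H$, and $p_m$ is the mutation probability per node. The numbers $\mathcal O(H)$, $N(H)$ and $\mathcal L(H)$ are the order, size and defining length of $H$. The probability $p_{\rm diff}(t)$ of disruption by a mate of another shape is left unevaluated.

### 2.2 Exact and conditional schema theorems

Stephens and Waelbroeck [21] obtained an exact schema equation for strings. Using hyperschemata [13], Poli [14] obtained its counterpart for trees. Its creation term is a sum over all pairs of parent shapes, each weighted by the reciprocal of the number of crossover points they share. Extensions to homologous crossover, with a Markov chain model, are given in [17]. These descriptions are exact, but they do not by themselves estimate frequencies far into a run.

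For strings, Poli's recursive conditional theorem [15] gives probabilistic bounds over several generations, conditional on the fitnesses of building blocks. See [22] for a survey.

### 2.3 Geiringer theorems and entropy methods

Geiringer [6] showed that recombination alone drives a population of strings towards a product distribution. This was extended to linear GP in [18]. Mitavskiy and Rowe [10, 11] obtained limiting frequencies for finite populations of trees in the absence of selection. The product used below is of their type, and we claim no novelty for its form.

For strings, approximate independence under weak selection is classical [12], and the marginal frequencies are known to follow a multiplicative update [9]. Rates of convergence without selection, including results for finite populations, are given in [19, 3, 2]. In these models the crossover point is chosen independently of the parents. This fails in GP, where its distribution depends on both shapes. Exchange rules depending on the parents have been analysed for spin systems, again without selection [1].

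We borrow two ideas. The first is that symmetric recombination increases entropy [20]. The second is that a bound on total entropy production gives approximate equilibrium on average over time [7]. The additional difficulty here is that roulette-wheel sampling duplicates and discards many individuals in every generation. Lemma 10 allows us to overcome it, by a halving argument in the spirit of Shearer's inequality [4].

## 3 Schemata and their Building Blocks

Let $\kappa$ be the total number of functions and terminals. Let $\Omega$ be a finite set of programs closed under one-point crossover and point mutation, for example all programs up to a given depth. Let $N\ge2$ be the largest number of nodes in a member of $\Omega$. In prefix notation no program is an initial segment of another, so $|\Omega|\le\kappa^N$.

**Definition 1 (Site).** *The* site *of a node is the sequence $((a_1,i_1),\dots,(a_d,i_d))$ describing the path to it from the root. At step $j$ the path leaves a node of arity $a_j$ through argument $i_j$. We write $u\preceq v$ if $u$ is an initial segment of $v$.*

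**Definition 2 (Schema).** *A* schema *is a tree of primitives and of symbols* `=`*, each* `=` *standing for any primitive of the appropriate arity. Leaves other than the root may also be* `#`*, standing for any subtree. Its size $N(H)$ counts the nodes other than* `#`*. Its order $\mathcal O(H)$ counts the* defining *nodes, which are those carrying primitives.*

These are the hyperschemata of [13]. Those without `#` are the schemata of [16]. We consider only schemata with an instance in $\Omega$, and identify each with its set of instances. There are at most $(3\kappa)^N$ of them, since each is obtained from an instance by keeping, masking or deleting each node. Sums and products over $v$ will run over the sites of the nodes of $H$ other than `#`.

**Definition 3 (Building blocks).** *For a site $v$ of $H$, let $A_v$ be the set of programs having a node at site $v$. The* building block *$B_v\subseteq A_v$ consists of those whose node at $v$ matches the symbol of $H$ there.*

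Thus $H=\bigcap_vB_v$. For example, if $H$ is `(+ x =)` and $v$ is the site of `x`, then $A_v$ is `(= # #)` and $B_v$ is `(= x #)`.

**Definition 4 (Product frequency).** *For a probability distribution $q$ on $\Omega$, and with $0/0=0$, put*

$$
\theta_v(q)=\frac{q(B_v)}{q(A_v)},\qquad \Pi(H,q)=\prod_v\theta_v(q),\qquad e(q)=\max_H\big|q(H)-\Pi(H,q)\big|.
$$

If $u$ is the parent of $v$, then $B_u\subseteq A_v$. Induction along the path from the root gives

$$
q(A_v)\ge\prod_{u\prec v}\theta_u(q),\qquad q(B_v)\ge\prod_{u\preceq v}\theta_u(q). \tag{2}
$$

**Lemma 5.** *If $p$ and $q$ are at total variation distance $d$, then $e(q)\le e(p)+(N+1)d$.*

*Proof.* It suffices to show that $|\Pi(H,p)-\Pi(H,q)|\le Nd$. If some $A_v$ has probability zero under both distributions, both products vanish.

Otherwise let $r=(1-z)q+zp$ with $0<z<1$. The values of $\mathbf 1_{B_v}-\theta_v(r)\mathbf 1_{A_v}$ lie in an interval of length one, so $|\partial_z\theta_v(r)|\le d/r(A_v)$. By (2), the product of the other factors of $\Pi(H,r)$ is at most $r(A_v)$. Hence $|\partial_z\Pi(H,r)|\le Nd$. The bound $\Pi(H,r)\le r(A_v)$ also gives continuity at an endpoint where a denominator vanishes. ∎

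## 4 Point Mutation and One-Point Crossover

Let $C(x,y)$ be the set of non-root sites shared by programs $x$ and $y$. The links above these sites are exactly the crossover points allowed in [16].

If both programs have site $u$, let $\tau_u(x,y)$ be the pair obtained by exchanging their subtrees at $u$. Otherwise let $\tau_u(x,y)=(x,y)$. We write $\tau_0$ for the identity, which represents no crossover.

Let $q_t$ be the distribution of the $M$ programs at generation $t$. Let $f>0$ be the fitness function, $\bar f(t)$ its population mean, and $f(B,t)$ its mean over the members of the population in a set $B$. Each of the $M$ programs of the next generation is produced independently, as follows.

**Selection** Two parents $x,y$ are drawn independently from $p_t$, where $p_t(x)=q_t(x)f(x)/\bar f(t)$.

**Crossover** With probability $p_c$, a site $\xi$ is drawn uniformly from $C(x,y)$. Otherwise, or if $C(x,y)$ is empty, $\xi=0$. The first program of $\tau_\xi(x,y)$ is kept.

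**Mutation** Each node is hit independently with probability $p_m$. A hit node receives a uniformly chosen different primitive of the same arity, if there is one.

We assume $0<p_c<1$ and $0\le p_m<1$, and put $\rho=p_c(1-p_c)$. Three properties of crossover will be used.

Firstly, $\tau_u$ is its own inverse, and it preserves the multiset of primitives that the pair carries at each site. Indeed, the nodes at sites extending $u$ change owner but keep their sites, and the other nodes are untouched. In particular $\tau_u$ preserves $C(x,y)$, and hence the distribution $\pi(\xi\mid x,y)$ of $\xi$.

Secondly, the parents are independent and identically distributed, so the two programs of $\tau_\xi(x,y)$ have the same distribution.

Thirdly, it follows that before mutation an offspring belongs to $A_v$ with probability $p_t(A_v)$, and to $B_v$ with probability $p_t(B_v)$.

We next measure how far crossover is from being balanced by its reverse. For a function $\chi$ on pairs, write $\langle\chi\rangle_p=\sum_{x,y}p(x)p(y)\chi(x,y)$.

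**Definition 6 (Tests and imbalance).** *A* test *is a family of at most $N$ functions $\chi_u:\Omega^2\to[-1,1]$, indexed by distinct non-root sites, such that $\chi_u\circ\tau_u=-\chi_u$. The* imbalance *of $p$ with respect to a finite collection of tests is*

$$
I(p)=\max_{\chi}\sum_u\frac{\langle\chi_u\rangle_p^2}{\langle|\chi_u|\rangle_p},
$$

*where the maximum is over the collection and $0/0=0$.*

**Lemma 7.** *There is a collection of at most $(3\kappa)^N$ tests such that $e(p)^2\le2I(p)$ for every $p$.*

*Proof.* We construct one test for each schema $H$. Number its sites $1,\dots,n$, with ancestors before descendants. Put $H_0=\Omega$ and $H_k=B_1\cap\dots\cap B_k$, so that $H_{k-1}\subseteq A_k$. For $k\ge2$ define

$$
\chi_k(x,y)=\mathbf 1_{H_{k-1}}(x)\,\mathbf 1_{A_k}(y)\,\big(\mathbf 1_{B_k}(x)-\mathbf 1_{B_k}(y)\big).
$$

An exchange at site $k$ leaves the earlier sites untouched and reverses the last factor. If either program lacks site $k$, then $\chi_k=0$. So this family is a test.

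Write $\theta_k=\theta_k(p)$. Then

$$
\langle\chi_k\rangle_p=p(A_k)\big(p(H_k)-\theta_kp(H_{k-1})\big),\qquad
\langle|\chi_k|\rangle_p\le2\theta_k(1-\theta_k)\,p(A_k)^2 .
$$

With $w_k=\prod_{j>k}\theta_j$, telescoping gives

$$
p(H)-\Pi(H,p)=\sum_{k=1}^n w_k\big(p(H_k)-\theta_kp(H_{k-1})\big).
$$

The term with $k=1$ vanishes, as does any term with $p(A_k)=0$. By the Cauchy–Schwarz inequality,

$$
\big(p(H)-\Pi(H,p)\big)^2\le I(p)\sum_k2w_k^2\theta_k(1-\theta_k)\le2I(p),
$$

because $\sum_kw_k(1-\theta_k)=1-\Pi(H,p)\le1$. ∎

## 5 Multi-Generation GP Schema Theorem

We follow the entropy of a small sample through the stages of a generation. Let $r$ be a random distribution on $\Omega$. A *$k$-sample* from $r$ is obtained by drawing $r$ and then drawing $k$ programs independently from it. Let $S_k(r)$ be the Shannon entropy of this list of programs. This is a number, which takes the randomness of $r$ into account, and $0\le S_k(r)\le k\ln|\Omega|$. We write $\operatorname{Ent}$ for entropy and use its standard properties [5].

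Throughout this section we fix an integer $W\ge2$ and a collection of at most $(3\kappa)^N$ tests. We put

$$
\Lambda=N\ln(9\kappa W).
$$

### 5.1 Effect of Fitness Proportionate Selection

We measure the strength of selection by the total variation distance between $q_t$ and $p_t$:

$$
d_t=\frac12\sum_xq_t(x)\left|\frac{f(x)}{\bar f(t)}-1\right|.
$$

Only programs present in the population contribute to it.

**Lemma 8.** $S_k(p_t)\ge S_k(q_t)-k\big(\Lambda E[d_t]+2/W\big)$.

*Proof.* Given the population, couple the two samples so that corresponding entries differ with probability $d_t$. Put $d=E[d_t]$, and let $h$ be the binary entropy function. Applying Fano's inequality to each entry gives

$$
S_k(q_t)\le S_k(p_t)+k\big(h(d)+d\ln|\Omega|\big).
$$

By Gibbs' inequality, $h(d)\le d\ln W+\ln\frac W{W-1}\le d\ln W+2/W$. Finally, $\ln(W|\Omega|)\le\Lambda$. ∎

### 5.2 Effect of One-point Crossover

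Consider first a single pair of parents, not necessarily independent.

**Lemma 9.** *Let a pair $Y$ have distribution $\nu$ on $\Omega^2$, and let $Z=\tau_\xi Y$, where $\xi$ is drawn from $\pi(\cdot\mid Y)$. For every test $(\chi_u)$ and all real numbers $\lambda_u$,*

$$
\operatorname{Ent}(Z)-\operatorname{Ent}(Y)\ge\frac\rho N\sum_uE\big[2\lambda_u\chi_u(Y)-\lambda_u^2|\chi_u(Y)|\big].
$$

*Proof.* Let $\nu'$ be the distribution of $Z$. By the first property in Section 4, $(Z,\xi)$ has distribution $P(z,\xi)=\nu(\tau_\xi z)\pi(\xi\mid z)$. Put $Q(z,\xi)=\nu'(z)\pi(\xi\mid z)$. Then

$$
\operatorname{Ent}(Z)-\operatorname{Ent}(Y)=\sum P\ln\frac PQ\ge\sum\big(\sqrt P-\sqrt Q\big)^2,
$$

where we used $\ln s\ge2(1-s^{-1/2})$.

For each $z$ with $C(z)\ne\emptyset$, divide the term with $\xi=0$ equally among the sites of $C(z)$. We have $|C(z)|\le N$ and, for all real $a,b,c$,

$$
(1-p_c)(a-c)^2+p_c(b-c)^2\ge\rho(a-b)^2 .
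$$

Therefore

$$
\operatorname{Ent}(Z)-\operatorname{Ent}(Y)\ge\frac\rho N\sum_u\sum_z\Big(\sqrt{\nu(z)}-\sqrt{\nu(\tau_uz)}\Big)^2 ,
$$

where $u$ runs over the sites of the test. Terms with $u\notin C(z)$ are zero.

Now take $a=\sqrt{\nu(z)}$, $b=\sqrt{\nu(\tau_uz)}$ and $g=\lambda_u\chi_u(z)$. Then

$$
(a-b)^2\ge g(a^2-b^2)-\tfrac14g^2(a+b)^2\ge g(a^2-b^2)-\tfrac12g^2(a^2+b^2).
$$

Summing over $z$, and using $\chi_u\circ\tau_u=-\chi_u$ and $\chi_u^2\le|\chi_u|$, proves the lemma. ∎

A sample of $k$ offspring has $2k$ parents. If we traced all of them backwards, the sample would outgrow the population in about $\log_2M$ generations. The next lemma avoids this. It replaces each offspring by both of its parents or by neither, with equal probability, so the expected sample size does not grow.

**Lemma 10.** *Let $p_t^\times$ be the distribution of an offspring before mutation, given generation $t$. Let $K'$ be twice a binomial variable with parameters $k$ and $1/2$. Then*

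$$
S_k(p_t^\times)\ge E[S_{K'}(p_t)]+k\Big(\frac{\rho}{2N}E[I(p_t)]-\frac1W\Big)-\Lambda .
$$

*Proof.* Write $p=p_t$. Choose, by a fixed rule, a test attaining $I(p)$. For each of its sites, round $\langle\chi_u\rangle_p/\langle|\chi_u|\rangle_p\in[-1,1]$ to a nearest multiple $\lambda_u$ of $1/W$. Let the random variable $\Phi$ record the test and these numbers. It takes at most $(3\kappa)^N(2W+1)^N$ values, so $\operatorname{Ent}(\Phi)\le\Lambda$. Completing the square gives

$$
\sum_u\big(2\lambda_u\langle\chi_u\rangle_p-\lambda_u^2\langle|\chi_u|\rangle_p\big)\ge I(p)-\frac N{4W^2}. \tag{3}
$$

Given $p$, draw $k$ independent pairs of parents $Y_1,\dots,Y_k$. Apply crossover to them independently, obtaining pairs $Z_j=(U_j,V_j)$. Then $U_1,\dots,U_k$ is a $k$-sample from $p_t^\times$.

Let $R$ consist of $\Phi$ and any fixed selection of the variables $Y_i,U_i$ with $i\ne j$. Apply Lemma 9 to the conditional distribution of $Y_j$ given $R$, using the test and coefficients recorded in $\Phi$. Averaging over $R$ and using (3), we get

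$$
\operatorname{Ent}(Z_j\mid R)\ge\operatorname{Ent}(Y_j\mid R)+2\Gamma,\qquad \Gamma=\frac{\rho}{2N}E[I(p)]-\frac1W .
$$

Given $p$, the pair $Z_j$ is independent of $R$, and its two members have the same distribution. Hence

$$
\operatorname{Ent}(U_j\mid R)=\operatorname{Ent}(V_j\mid R)\ge\tfrac12\operatorname{Ent}(Z_j\mid R).
$$

Adding $\operatorname{Ent}(R)$ yields

$$
\operatorname{Ent}(R,U_j)\ge\tfrac12\operatorname{Ent}(R)+\tfrac12\operatorname{Ent}(R,Y_j)+\Gamma. \tag{4}
$$

Apply (4) successively for $j=1,\dots,k$. At step $j$, use it with $R=(\Phi,(Y_i)_{i\in J},U_{j+1},\dots,U_k)$ for each $J\subseteq\{1,\dots,j-1\}$. The result is

$$
\operatorname{Ent}(\Phi,U_1,\dots,U_k)\ge2^{-k}\sum_{J\subseteq\{1,\dots,k\}}\operatorname{Ent}\big(\Phi,(Y_i)_{i\in J}\big)+k\Gamma .
$$

The left side is at most $\Lambda+S_k(p_t^\times)$. The entropy indexed by $J$ is at least $S_{2|J|}(p_t)$. ∎

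### 5.3 Effect of Point Mutation

Let $\alpha_t$ be the distribution of a finished offspring, given generation $t$. Mutation turns $x$ into $y$ with the same probability as it turns $y$ into $x$. Its action on lists of $k$ programs is therefore doubly stochastic and cannot reduce entropy:

$$
S_k(\alpha_t)\ge S_k(p_t^\times). \tag{5}
$$

Mutation preserves sites, so it does not affect membership of $A_v$. It can remove a program from $B_v$ only if $v$ is a defining node and is hit. We put $c_v=1-p_m$ for defining nodes and $c_v=1$ for the others.

### 5.4 Effect of the Finite Population

**Lemma 11.** $S_k(q_{t+1})\ge S_k(\alpha_t)-\Lambda k^2/(2M)$.

*Proof.* Draw a $k$-sample from $q_{t+1}$ by choosing $k$ independent uniform indices in $\{1,\dots,M\}$. Conditioning on the indices cannot increase its entropy. If they take $j$ distinct values, the conditional entropy is $S_j(\alpha_t)\ge S_k(\alpha_t)-(k-j)\Lambda$. Finally, $k-j$ is at most the number of pairs of equal indices, whose mean is at most $k^2/(2M)$. ∎

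Sampling also makes the frequencies of building blocks drift. For $b>0$, call $H$ *$b$-supplied* at generation $t$ if $(1-p_m)p_t(B_v)\ge b$ for all its sites $v$. Let $\zeta$ be the first generation at which this fails.

**Lemma 12.** *Fix $H$, $b>0$, $T\ge1$ and $0<a<1$. With probability at least $1-16N(H)T/(a^2bM)$, there are numbers $\ell_v(t)\in[1-a,(1-a)^{-1}]$, with $\ell_v(0)=1$, such that for all $v$ and all $t<\min(T,\zeta)$*

$$
\theta_v(q_{t+1})\ge\theta_v(q_t)\,c_v\,\frac{f(B_v,t)}{f(A_v,t)}\,\frac{\ell_v(t+1)}{\ell_v(t)}. \tag{6}
$$

*If $p_m=0$, equality holds in (6).*

*Proof.* Fix $v$. Let $X_t^A$ count the offspring of generation $t$ in $A_v$. Let $X_t^B$ count those which are in $B_v$ before mutation and, if $v$ is defining, are not hit at $v$. Then $Mq_{t+1}(A_v)=X_t^A$ and $Mq_{t+1}(B_v)\ge X_t^B$, with equality if $p_m=0$.

By the third property in Section 4, these counts are binomial given the past, with means $Mp_t(A_v)$ and $Mc_vp_t(B_v)$. For $t<\zeta$ both means are at least $bM$. Divide each count by its conditional mean, and let $L^A(t)$ and $L^B(t)$ be the products of the respective ratios over the generations before $\min(t,\zeta)$. Each product is a martingale starting at 1, with second moment at most $(1+1/(bM))^t$.

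We may assume $T\le bM$, since otherwise the claim is empty. Each variance at time $T$ is then at most $2T/(bM)$. By Doob's maximal inequality, each martingale leaves $[1-a/2,1+a/2]$ by time $T$ with probability at most $8T/(a^2bM)$.

There are $2N(H)$ martingales in all. If none leaves the interval, then $\ell_v=L^B/L^A$ has the required properties, since $p_t(B_v)/p_t(A_v)=\theta_v(q_t)f(B_v,t)/f(A_v,t)$. ∎

### 5.5 Theorem

Lemmas 8, 10 and 11, together with (5), give for every $k\ge0$

$$
S_k(q_{t+1})\ge E[S_{K'}(q_t)]+k\Big(\frac\rho{2N}E[I(p_t)]-\Lambda E[d_t]-\frac3W\Big)-\Lambda-\frac{\Lambda k^2}{2M}. \tag{7}
$$

Consider generations $t_0,\dots,t_0+W-1$, and suppose that the average of $E[d_t]$ over them is at most $\delta$. Independently of the run, define sample sizes backwards in time. Put $K_{t_0+W}=W$ and, given $K_{t+1}$, let $K_t$ be twice a binomial variable with parameters $K_{t+1}$ and $1/2$. Each step preserves the mean and adds $W$ to the variance. Thus $E[K_t]=W$ and $E[K_t^2]\le2W^2$.

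The numbers $F_t=E[S_{K_t}(q_t)]$ lie in $[0,W\Lambda]$. Averaging (7) over $k=K_{t+1}$ gives

$$
F_{t+1}-F_t\ge W\Big(\frac\rho{2N}E[I(p_t)]-\Lambda E[d_t]-\frac3W\Big)-\Lambda-\frac{\Lambda W^2}M .
$$

Sum over the $W$ generations, divide by $W^2$ and use $\Lambda\ge3$. We obtain

$$
\frac1W\sum_tE[I(p_t)]\le2\varepsilon^2,\qquad
\varepsilon=\varepsilon(W,\delta):=N\sqrt{\frac{\ln(9\kappa W)}{\rho}\Big(\delta+\frac3W+\frac WM\Big)}. \tag{8}
$$

This holds for any collection of at most $(3\kappa)^N$ tests.

Take the collection in Lemma 7. The root mean square of $e(p_t)$, over the run and these generations, is then at most $2\varepsilon$. Since $d_t\le1$, that of $(N+1)d_t$ is at most $(N+1)\sqrt\delta\le\varepsilon$. By Lemma 5, that of $e(q_t)$ is at most $3\varepsilon$. This is part (a) below.

Next apply Lemma 12 with $a=\eta/N(H)$, and multiply (6) over generations and sites. The factors $\ell_v$ telescope, and their product lies between $1-\eta$ and $(1-\eta)^{-1}$. Since $|q_t(H)-\Pi(H,q_t)|\le e(q_t)$, part (b) follows. We have proved:

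**Theorem 13 (Multi-Generation GP Schema Theorem).** *Consider the generational GP of Section 4, with $0<p_c<1$ and $0\le p_m<1$, on programs with at most $N$ nodes over $\kappa$ primitives. Let the positive fitness function and the initial population be arbitrary, and put*

$$
e_t=\max_H\left|\frac{m(H,t)}M-\Pi(H,q_t)\right|.
$$

*(a) Over any $W\ge2$ consecutive generations in which the average of $E[d_t]$ is at most $\delta$,*

$$
\frac1W\sum_tE[e_t^2]\le\frac{9N^2\ln(9\kappa W)}{p_c(1-p_c)}\Big(\delta+\frac3W+\frac WM\Big). \tag{9}
$$

*(b) Fix a schema $H$, a horizon $T\ge1$, and numbers $b>0$ and $0<\eta<1$. With probability at least $1-16N(H)^3T/(\eta^2bM)$, the following holds for every $t\le T$ such that $H$ is $b$-supplied in all earlier generations:*

$$
\frac{m(H,t)}M\ge(1-\eta)\,\Pi(H,q_0)\cdot\underbrace{\prod_{i<t}\prod_v\frac{f(B_v,i)}{f(A_v,i)}}_{Selection}\cdot\underbrace{(1-p_m)^{\mathcal O(H)t}}_{Mutation}\;-\;e_t . \tag{10}
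$$

*If $p_m=0$, then on the same event the reverse inequality holds with $(1-\eta)^{-1}$ in place of $1-\eta$ and $+e_t$ in place of $-e_t$.*

## 6 Discussion

Neither $p_{\rm diff}$ nor $\mathcal L(H)$ appears in (10), and there is no sum over shapes. The disruption factor in (1), which is paid in every generation, has become a single additive error. The bound (9) on this error is the same for all schemata and does not grow with the age of the run.

For fixed $\kappa$ and $p_c$, the bound is small when $\delta$, $1/W$ and $W/M$ are small compared with $1/(N^2\log W)$. Up to logarithms, any fixed accuracy is reached with $W$ and $1/\delta$ of order $N^2$, and $M$ of order $N^4$. By Markov's inequality, $e_t$ is then likely to be small in most generations of any given window.

### 6.1 Early stages of a GP run

Suppose that fitness is constant and $p_m=0$. Let half of a large population be $H=$ `(+ x y)` and half be `(+ (neg x) (neg y))`. As $M\to\infty$, mates of another shape always make up at least half of the population, and $p_{\rm diff}\ge1/2$. Iterating (1) therefore gives a bound that decays exponentially. Theorem 13 identifies the level at which the frequency of $H$ settles, which is $\Pi(H,q_0)=1/4$.

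The next example shows that some waiting time and some restriction on selection are both necessary. Take chains of $N-1$ unary nodes followed by a terminal, with $p_m=0$ and $r=p_c/(N-1)\le1/8$. Start with equal numbers of two programs that differ exactly in their last two nodes, and let $H$ be one of them. Give both programs fitness 1, and give their two hybrids fitness $1-\sigma$.

Over a fixed number of generations, the frequencies become deterministic as $M\to\infty$. By symmetry $\Pi(H,q_t)=1/4$ in this limit. If $z_t$ is the total frequency of the hybrids, then $q_t(H)=(1-z_t)/2$ and

$$
z_0=0,\qquad z_{t+1}=(1-r)(z_t-d_t)+\frac r2,\qquad d_t=\frac{\sigma z_t(1-z_t)}{1-\sigma z_t}.
$$

If $\sigma=0$, then $e_t\ge(1-r)^t/4$. So $W$ must be at least of order $N/p_c$ for the average error to be small.

If $\sigma=4r$, the map $z_t\mapsto z_{t+1}$ is increasing and sends $1/4$ below $1/4$. Hence $z_t\le1/4$ and $e_t\ge1/8$ for all $t$. Also $d_t\le z_t-z_{t+1}+r/2$, so the average of $d_t$ over the first $W$ generations is at most $r/2$. Selection of strength of order $p_c/N$ can therefore keep the error constant, however large $W$ is.

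Thus, for fixed $p_c$, both $W$ and $1/\delta$ must be at least of order $N$. Order $N^2\log N$ suffices.

### 6.2 Late stages of a GP run

Like (1), inequality (10) contains fitness averages observed during the run. For non-deceptive problems we can remove them, and predict the run from its initial population.

Call $x\in B_v$ a *repair* of $x'\in A_v\setminus B_v$ at $v$ in either of two cases:

- the programs differ only in the label at $v$;
- their nodes at $v$ have different arities, and they agree outside the subtree at $v$.

Suppose that $f$ takes values in $[1-\sigma,1]$, and that every repair at $v$ increases fitness by at least $s_v$, where $0\le s_v\le\sigma$. The fitness function need not be additive. Fix the initial population and define

$$
y_v(0)=\theta_v(q_0),\qquad y_v(t+1)=c_v\,y_v(t)\big(1+s_v(1-y_v(t))\big).
$$

These sequences stay in $[0,1]$ and do not depend on $p_c$.

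**Theorem 14.** *In the setting of Theorem 13, assume the above conditions on $f$. Let $T\ge2$, $0<\eta\le1/2$, $0<\sigma\le\eta/(4N)$ and $p_m\le1/2$. Suppose that $\prod_{u\preceq v}y_u(t)\ge\beta>0$ for all $v$ and all $t\le T$. Then, except with probability at most*

$$
\frac{2048N^3T}{\eta^2\beta M}+\frac{32N^3\sigma T}{\eta\beta^2}\,\varepsilon(T,\sigma), \tag{11}
$$

*we have for all $t\le T$*

$$
\frac{m(H,t)}M\ge\max\Big\{(1-\eta)\prod_vy_v(t)-e_t,\;\;1-\eta-\sum_v\big(1-y_v(t)\big)\Big\}. \tag{12}
$$

*Proof.* We first estimate $f(B_v,t)/f(A_v,t)$. Fix $v$, abbreviate $A_v,B_v$ to $A,B$, and put

$$
\psi(x,y)=\mathbf 1_A(x)\mathbf 1_A(y)\big(\mathbf 1_B(x)-\mathbf 1_B(y)\big)\big(f(x)-f(y)\big).
$$

Let $u_0=v$, and let $u_1,\dots,u_j$ be the sites of the arguments of $v$ in an instance of $H$. Put $\omega=\tau_{u_0}\circ\dots\circ\tau_{u_j}$.

Suppose that $x\in B$ and $y\in A\setminus B$, and write $\omega(x,y)=(x',y')$. If the arities at $v$ agree, $\omega$ exchanges just the labels at $v$. Otherwise it exchanges the subtrees at $v$. In both cases $x$ is a repair of $x'$, and $y'$ is a repair of $y$. Hence $\psi+\psi\circ\omega\ge2s_v$ on this pair, and likewise on the reversed pair. On all other pairs both terms vanish.

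Put $\varphi=(\psi-\psi\circ\omega)/(2\sigma)$, so that $|\varphi|\le1$. Whenever $q_t(B)>0$, direct expansion gives

$$
\langle\psi\rangle_{q_t}=2q_t(A)q_t(B)\big(f(B,t)-f(A,t)\big).
$$

Since $2\psi=(\psi+\psi\circ\omega)+2\sigma\varphi$, it follows that

$$
f(B,t)-f(A,t)\ge s_v\big(1-\theta_v(q_t)\big)-\frac{\sigma|\langle\varphi\rangle_{q_t}|}{2q_t(A)q_t(B)}.
$$

Put $g_v(t)=4\sigma|\langle\varphi\rangle_{q_t}|/\beta^2$. As $1/2\le f(A,t)\le1$, whenever $q_t(B)\ge\beta/2$ we have

$$
\frac{f(B,t)}{f(A,t)}\ge\big(1+s_v(1-\theta_v(q_t))\big)\big(1-g_v(t)\big). \tag{13}
$$

We next bound the errors $g_v(t)$. Put $\psi_0=\psi$ and $\psi_{i+1}=\psi_i\circ\tau_{u_i}$. The functions $\chi_{u_i}=(\psi_i-\psi_{i+1})/(2\sigma)$, for $0\le i\le j$, form a test with sum $\varphi$. If $v$ is the root, the first function vanishes because $\psi$ is symmetric, and we omit it.

For the collection consisting of this one test, $|\langle\varphi\rangle_{p_t}|\le\sqrt{NI(p_t)}$. Also $|\langle\varphi\rangle_{q_t}-\langle\varphi\rangle_{p_t}|\le4d_t$, and $d_t\le\sigma$ because $p_t\ge(1-\sigma)q_t$. By (8), with $\varepsilon=\varepsilon(T,\sigma)$,

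$$
\frac1T\sum_{t<T}E|\langle\varphi\rangle_{q_t}|\le\sqrt{2N}\,\varepsilon+4\sigma\le2N\varepsilon .
$$

Let $a=\eta/(4N)$. By Markov's inequality, $\sum_{t<T}g_v(t)\le a$ for all $v$, except with probability at most the second term of (11). The conclusion of Lemma 12, with this $a$ and $b=\beta/8$, fails with probability at most the first term. Assume that neither failure occurs.

We now prove by induction on $t\le T$ that

$$
\theta_v(q_t)\ge(1-\eta/N)\,y_v(t)\quad\text{for all }v. \tag{14}
$$

This is clear for $t=0$. Suppose it holds before time $t$. By (2), $q_i(B_v)\ge(1-\eta)\beta\ge\beta/2$ for all $v$ and all $i<t$. So $H$ is $(\beta/8)$-supplied in those generations, and both (6) and (13) apply.

If $\theta_v(q_t)\ge y_v(t)$, there is nothing to prove. Otherwise let $t'<t$ be the last time at which $\theta_v(q_{t'})\ge y_v(t')$. Then

$$
\theta_v(q_t)\ge(1-a)^3\,y_v(t')\prod_{i=t'}^{t-1}c_v\big(1+s_v(1-\theta_v(q_i))\big).
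$$

For $i>t'$ the factor in the product is at least $y_v(i+1)/y_v(i)$. For $i=t'$ it is at least this ratio divided by $1+\sigma$. Since $\sigma\le a$, we obtain $\theta_v(q_t)\ge(1-a)^4y_v(t)$, which proves (14).

Multiplying (14) over $v$ gives the first bound in (12). A program outside $H$ belongs to some $A_v\setminus B_v$, so $q_t(H)\ge1-\sum_v(1-\theta_v(q_t))$. This gives the second. ∎

**Corollary 15 (Assembly from building blocks).** *Fix $\kappa$ and $0<p_c<1$. There is a polynomial $P$ with the following property. Let $0<\gamma\le1$ and $0<\eta\le1/2$. Suppose that $f$ takes values in $[1-\sigma,1]$, that every repair at every site of $H$ gains at least $\gamma\sigma$, and that $\prod_{u\preceq v}\theta_u(q_0)\ge\beta_0>0$ for all $v$. If*

$$
0<\sigma\le\frac1{P(N,1/\gamma,1/\beta_0,1/\eta)},\qquad M\ge\sigma^{-2},\qquad p_m\le\frac{\gamma\sigma\eta}{4N},
$$

*then, with probability at least $1-\eta$, we have $m(H,T)\ge(1-2\eta)M$ at generation*

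$$
T=\left\lceil\frac{4N\big(1+\ln(1/\beta_0)\big)}{\gamma\sigma\eta}\right\rceil .
$$

*Proof.* Take $s_v=s=\gamma\sigma$, and put $w=\eta/N$. The map defining $y_v$ is increasing on $[0,1]$. For $y_v\le1-w$ it multiplies $y_v$ by at least $(1-sw/4)(1+sw)\ge1+sw/2$. Therefore

$$
y_v(t)\ge\min\big\{1-w,\;y_v(0)\exp(swt/4)\big\}.
$$

So Theorem 14 applies with $\beta=\beta_0/2$, and $y_v(T)\ge1-w$ for all $v$. The second bound in (12) is then at least $1-2\eta$.

Put $D=5N(1+\ln(1/\beta_0))/(\gamma\eta)$. We have $1\le\sigma T\le D$ and $T/M\le D\sigma$, and hence

$$
\varepsilon(T,\sigma)^2\le N^2(4+D)\,\sigma\ln(9\kappa D/\sigma)/\rho .
$$

Thus (11) is at most $\eta$ once $1/\sigma$ exceeds a polynomial in the stated parameters. ∎

Taking $\sigma=1/P$ and $M=\lceil P^2\rceil$ makes the number of fitness evaluations polynomial in these parameters.

For an example, let $f=1-\sigma+\sigma g$, where $g(x)$ is the fraction of the building blocks of $H$ that contain $x$. Then we may take $\gamma=1/N$. If $H$ has depth $O(\log N)$ and each $\theta_v(q_0)$ is bounded below by a positive constant, then $1/\beta_0$ is polynomial in $N$ as well.

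### 6.3 Interpretation

Poli and Langdon suggested that the building block hypothesis might hold for one-point crossover, possibly with different kinds of blocks for shapes and for labels. Under weak selection both kinds appear in (10). At an `=` node, the ratio $f(B_v,t)/f(A_v,t)$ compares one arity with its competitors. At a defining node it compares one primitive with its competitors.

Corollary 15 proves a version of the hypothesis for the problems it covers. The initial population need not contain an instance of $H$, or even a program of the right shape. In that situation, iterating (1) gives only the bound zero.

## 7 Conclusions

We have derived a schema theorem that follows a finite GP population with different program shapes through many generations of selection, one-point crossover and point mutation. Under weak selection, with a population of polynomial size, it replaces the compounding disruption term by a small error common to all schemata. For non-deceptive problems it also gives predictions from the initial population alone.

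The result has limits. For a single generation the exact theorem of [14] remains the best description. Our error is additive, so it says little about very rare schemata. It is controlled on average over a window, and not at each prescribed generation. The case $p_c=1$ is not covered. Finally, the largest admissible strength of selection has been located only between the orders $1/(N^2\log N)$ and $1/N$, and closing this gap is left for future work.
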